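# When Validity Is Not Enough: The Causal Estimands That Do Not Move with the Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two analysts can compress the same health record differently, both retain everything that identification requires, and still target different numbers. Interventional indirect effects behave in this way. We determine all estimands that do not. Consider any causal diagram on categorical variables, with or without hidden confounders, and any collection of observational and experimental studies. We prove that an estimand is unchanged by every valid representation of the covariates if and only if it is a function of one explicit finite vector of counterfactual probabilities. No linearity or continuity is assumed. The main step extends the completeness of graphical identification from conjunctions of counterfactual statements to arbitrary counterfactual contrasts. We then give a necessary and sufficient graphical condition for splitting a total effect among pathways in a representation-invariant way. With independent errors and no hidden confounders, every split is possible, even under intermediate confounding. If the intermediate confounder shares a hidden cause with the mediator or the outcome, every measure of indirect effect can move by at least half of the total effect. Under single-world assumptions, no nontrivial invariant split exists in any diagram.

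**Keywords:** causal inference; representation learning; interventional effects; intermediate confounding; path-specific effects; completeness of identification

## 1 Introduction

A learned representation of a health record depends on an architecture, a latent dimension, and a random seed. When it serves as an adjustment set, one hopes that these choices do not matter as long as confounding remains controlled. For the average treatment effect this is true: the full record, the propensity score (Rosenbaum and Rubin, 1983), and a prognostic score (Hansen, 2008) all identify the same number.

Mediation is different. When the exposure affects a mediator–outcome confounder, natural effects are not identified (Avin et al., 2005), and substitutes are used instead (VanderWeele et al., 2014; Vansteelandt and Daniel, 2017; Díaz, 2024). Cao (2026) gave sufficient conditions for a representation to preserve interventional effects and remarked that the estimand itself moves with the representation. This can happen even when the representation is valid. In Section 4.2, deleting one binary covariate leaves all identifying assumptions intact and changes the interventional proportion mediated from 100% to zero. Better control of confounding cannot correct this. It raises two questions. Which estimands are preserved by every valid representation? Does any of them measure mediation?

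Earlier work treats particular estimands. Collapsibility concerns given measures of association (Greenland et al., 1999). Christgau and Hansen (2024) study valid representations for adjusted means. Lok (2016) showed that organic effects do not depend on which set of baseline common causes is used. Miles (2023) showed that interventional indirect effects can be nonzero when no individual has an indirect effect.

The completeness theorems of graphical causal inference decide whether an interventional distribution, or the probability of a conjunction of counterfactual statements, is identified (Huang and Valtorta, 2006; Shpitser and Pearl, 2008; Lee et al., 2019; Correa et al., 2021; Kivva et al., 2022). They do not cover contrasts, in which unidentified terms may cancel. For example, neither the probability of benefit nor the probability of harm is identified in a trial, but their difference is. To our knowledge, the set of all identified contrasts in a diagram has not been described, nor has the set of representation-invariant estimands.

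This paper makes three contributions. First, we classify the representation-invariant estimands (Section 3.1). A special case is a converse to the balancing-score and prognostic-score theorems (Section 3.3). Second, we describe all identified counterfactual contrasts (Section 3.2). Third, we determine exactly which pathway decompositions can be made invariant, and we give an explicit invariant indirect effect under intermediate confounding (Section 4).

## 2 Setup and estimands

### 2.1 Data and potential outcomes

Let $G$ be an acyclic directed mixed graph on a finite vertex set $\mathcal V$. Bidirected edges stand for hidden common causes. The variable $X_v$ takes values in $\{0,\dots,k_v-1\}$, where $k_v\ge2$. The baseline record $W$ takes values in any standard Borel space and may affect every variable.

The response function $R_v$ gives the potential value $R_v(x_{\mathrm{pa}(v)})$ of $X_v$ at each setting of its parents. The vector $R=(R_v)_{v\in\mathcal V}$ lies in a finite set $\mathcal R$, and every counterfactual, however nested, is a function of $R$. For $S\subseteq\mathcal V$ and a configuration $x$, put

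$$
E_S(x)=\{R_v(x_{\mathrm{pa}(v)})=x_v\text{ for all }v\in S\},\qquad Q_S(x\mid W)=\mathbb P\{E_S(x)\mid W\}.
$$

Thus $Q_S$ is the conditional law of $X_S$ when the other variables are set by intervention.

A *design* is a nonempty family $\mathcal D$ of subsets of $\mathcal V$. The *data* are the law of $W$ and the kernels $Q_D(\cdot\mid W)$ for $D\in\mathcal D$. An observational study has $\mathcal D=\{\mathcal V\}$, and its data are the joint law of $(W,X)$.

The words *connected* and *component* always refer to bidirected edges in the induced subgraph. Two vertex sets are *separated* if they are disjoint and no bidirected edge joins them. We treat both standard readings of a diagram (Robins and Richardson, 2010).

**Definition 1 (Validity).** A covariate $W$ is *valid* if, for some $\delta>0$, $\mathbb P(R=r\mid W)\ge\delta$ almost surely for all $r$, and the following holds conditionally on $W$ for all separated $S,S'$.

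- In the *multiple-world model*, $R_S$ and $R_{S'}$ are independent.
- In the *single-world model*, $(R_v(x_{\mathrm{pa}(v)}))_{v\in S}$ and $(R_v(x_{\mathrm{pa}(v)}))_{v\in S'}$ are independent for each $x$.

A *population* is a law of $(W,R)$ under which $W$ is valid. A law $\rho$ on $\mathcal R$ is *valid* if a constant covariate is valid under it.

Without bidirected edges, the multiple-world model is the structural model with independent errors. Positivity then restricts the data only through the usual overlap condition. Indeed, any conditional probabilities bounded away from zero are generated by drawing all entries of $R$ independently given $W$.

### 2.2 Estimands

An *estimand* $\Psi$ is any function of the data. We write $\Psi_W$ for its value, and $\Psi_\phi$ for its value when $W$ is replaced by a measurable representation $\phi(W)$.

**Definition 2 (Invariance).** An estimand is *invariant* if $\Psi_\phi=\Psi_W$ whenever $W$ and $\phi(W)$ are both valid.

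In the terminology of Cao (2026), every valid representation then has zero representation bias.

### 2.3 Identification given a valid covariate

Let $\mathrm{pa}(S)=\bigcup_{v\in S}\mathrm{pa}(v)$. Let $\mathrm{st}(S)=S\setminus\mathrm{pa}(S)$ be the set of vertices of $S$ with no child in $S$. Adapting Richardson et al. (2023), call a nonempty connected set $S$ *intrinsic* if some $D\in\mathcal D$ contains $S$ and

$$
C\text{ connected},\quad S\subseteq C\subseteq D,\quad \mathrm{st}(C)\subseteq S\quad\Longrightarrow\quad C=S. \tag{1}
$$

**Definition 3 (Basic events).** A *basic event* is an intersection $E_{S_1}(x^1)\cap\dots\cap E_{S_m}(x^m)$, where $m\ge0$ and the $S_i$ are pairwise separated intrinsic sets. In the single-world model we also require $x^i$ and $x^j$ to agree on $\mathrm{pa}(S_i)\cap\mathrm{pa}(S_j)$.

Let $\mu$ be the vector of marginal probabilities of the basic events, and let $\mathcal L$ be the linear span of their indicators on $\mathcal R$. The following is essentially due to Tian and Pearl (2002).

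**Proposition 1 (Identification of basic events).** *If $W$ is valid, the data determine $Q_S(\cdot\mid W)$ for every intrinsic $S$. The coordinates of $\mu$ are identified by $\mathbb E\prod_iQ_{S_i}(x^i\mid W)$.*

Our running example is the *mediation diagram*. It has a binary exposure $A$, an intermediate confounder $Z$, a mediator $M$, and an outcome $Y$, with an arrow from each variable to every later one. Table 1 lists $\mu$ for observational designs.

**Table 1.** The vector $\mu$ in four settings. All arguments range freely.

| Diagram | Model | $\mu$ consists of the joint laws of |
|---|---|---|
| $A\to Y$ | Either | $A,\ Y(a)$ |
| Mediation | Multiple-world | $A,\ Z(a),\ M(a',z),\ Y(a'',z',m)$ |
| Mediation | Single-world | $A,\ Z(a),\ M(a,z),\ Y(a,z,m)$ |
| Mediation with $Z\leftrightarrow Y$ | Multiple-world | $A,\ M(a',z),\ Z(a),\ Y(a,Z(a),m)$ |

## 3 Which estimands does a valid representation preserve?

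### 3.1 The classification

**Theorem 1 (Invariant estimands).** *Fix any diagram, any design, and either model. The following are equivalent for an estimand $\Psi$.*

*(a) $\Psi$ is invariant.*

*(b) $\Psi_W$ is a function of the marginal law of $R$.*

*(c) $\Psi_W$ is a function of $\mu$.*

All proofs are given in Appendix A. The estimand may be a ratio, a quantile, a weighted average, or a discontinuous decision rule. Whatever its form, if it uses any feature of the data beyond $\mu$, two correct analyses of some population disagree about it.

The equivalence of (b) and (c) also shows that a feature of the counterfactual distribution is identified in all populations exactly when it is a function of $\mu$.

### 3.2 Completeness for counterfactual contrasts

The main step in Theorem 1 involves no covariates. For $f:\mathcal R\to\mathbb R$, say that $\mathbb Ef(R)$ is *identified* if it is equal under any two valid laws with the same kernels $Q_D$, $D\in\mathcal D$.

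**Theorem 2 (Completeness).** *For any diagram, any design, and either model, $\mathbb Ef(R)$ is identified if and only if $f\in\mathcal L$.*

Unidentified terms can therefore cancel only through an identity that holds for every individual. For benefit and harm, the identity is

$$
\mathbf 1\{Y(1)=1,Y(0)=0\}-\mathbf 1\{Y(1)=0,Y(0)=1\}=Y(1)-Y(0).
$$

The independence constraints of a diagram are nonlinear, but they produce no further cancellations. Identification of any counterfactual mean is decided by a finite linear system.

**Remark 1 (Explicit hidden variables).** The multiple-world results are unchanged if validity also requires the conditional law of $R$ to be generated by independent hidden variables, one for each vertex and each bidirected edge.

### 3.3 A converse to the balancing-score theorem

Suppose that $G$ has no bidirected edges and the design is observational. Call $p_v(x_v\mid x_{\mathrm{pa}(v)},W)$ the *mechanism* of $X_v$, and consider data whose mechanisms are bounded away from zero. The classification then has a form with no counterfactuals.

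**Corollary 1 (All mechanisms but one).** *The following are equivalent.*

*(a) $\Psi_\phi=\Psi_W$ whenever all mechanisms, with at most one exception, are functions of $\phi(W)$.*

*(b) $\Psi_W$ is a function of the numbers $\mathbb E\prod_vp_v(y_v\mid u_v,W)$, where $y_v$ and $u_v$ are chosen freely for each $v$.*

For $A\to Y$, the representations in (a) are those that are balancing or are prognostic for the whole outcome law. The estimands preserved by both kinds are thus exactly the functions of the laws of $(A,Y(0))$ and $(A,Y(1))$. In general, the products in (b) are the building blocks of the edge g-formula (Shpitser and Tchetgen Tchetgen, 2016).

The classification also holds approximately. Return to a general diagram, and call $\Psi$ *averaged* if $\Psi_W=\mathbb EF\{(Q_D(\cdot\mid W))_{D\in\mathcal D}\}$ for a bounded measurable $F$. Let $d(\Psi)$ be the supremum of $|\Psi_\phi-\Psi_W|$ over all populations and valid representations.

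**Corollary 2 (Near invariance).** *There is a constant $c$, depending only on the diagram, alphabets, design, and model, such that every averaged estimand satisfies*

$$
\tfrac12d(\Psi)\ \le\ \inf_{h\in\mathcal L}\ \sup_{\text{populations}}\big|\Psi_W-\mathbb Eh(R)\big|\ \le\ c\,d(\Psi).
$$

## 4 When can an effect be decomposed invariantly?

### 4.1 A graphical criterion

Let $A$ be binary and let $Y$ be a descendant of $A$. Write $\mathrm{TE}=\mathbb E\{Y(1)-Y(0)\}$. Let $\mathcal Y$ consist of $Y$ and its ancestors in the graph with $A$ deleted, and call the components of $\mathcal Y$ *districts*. We assume that the districts are intrinsic, which is the standard condition for identifying the law of $Y(a)$. A *path* means a directed path from $A$ to $Y$.

Let $H$ be a subset of the arrows of $G$. A population *follows* $H$ if, given $W$, the $R_v$ are independent and the law of $R_v(x_{\mathrm{pa}(v)})$ depends only on the values of the parents of $v$ in $H$. Call $H$ *simple* if every vertex has at most one child in it. A simple $H$ contains at most one path and has no intermediate confounding, so there is no dispute about how the effect should be attributed.

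**Definition 4 (Effect along a set of paths).** Let $\pi$ be a set of paths. A real-valued estimand is a *$\pi$-effect* if, in every population that follows a simple $H$,

$$
\Psi_W=0\ \text{ when no path of }H\text{ is in }\pi,\qquad
\Psi_W=\mathrm{TE}\ \text{ when every path of }H\text{ is in }\pi. \tag{2}
$$

Two paths are *confusable* if, whenever they leave a common vertex, their next vertices lie in the same district. A set $\pi$ is *closed* if it contains every path that is confusable with one of its members.

**Theorem 3 (Invariant decompositions).**

*(a) In the multiple-world model, an invariant $\pi$-effect exists if and only if $\pi$ is closed. These effects can be chosen to be linear in $\mu$, to satisfy (2) for every $H$, and to sum to $\mathrm{TE}$ over any partition of the paths into closed sets.*

*(b) If $\pi$ is not closed, then for every $\pi$-effect there are a population and a valid representation with $|\Psi_\phi-\Psi_W|\ge\mathrm{TE}/2>0$. For binary $Y$, $\mathrm{TE}$ can be arbitrarily close to one.*

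*(c) In the single-world model, an invariant $\pi$-effect exists if and only if $\pi$ is empty or contains every path.*

The negative statements hold for every design, so further experiments do not help.

Closedness is weaker than the criteria for identifying natural path-specific effects (Avin et al., 2005; Shpitser, 2013). Those criteria fail as soon as a path in $\pi$ and a path outside $\pi$ leave $A$ into the same district. An invariant effect can still distinguish the two paths if they later leave a common vertex into different districts. In particular, without bidirected edges a path is confusable only with itself, and each path receives its own invariant effect.

### 4.2 Interventional mediation

Take the mediation diagram with an observational design, and let $\pi$ be the set of paths through $M$. As in Cao (2026), let $g$, $q$, and $p$ be the mechanisms of $A$, $Z$, and $M$, and let $b$ be the outcome regression. Suppressing $W$, put $\bar p(m\mid a)=\sum_zp(m\mid a,z)q(z\mid a)$. The interventional indirect effect

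$$
\mathrm{IIE}_W=\mathbb E\sum_{z,m}b(1,z,m)\,q(z\mid1)\{\bar p(m\mid1)-\bar p(m\mid0)\} \tag{3}
$$

is a $\pi$-effect.

Any bidirected edge among $Z$, $M$, and $Y$ prevents $\pi$ from being closed:

- With $Z\leftrightarrow Y$, the paths $A\to Z\to M\to Y$ and $A\to Y$ are confusable.
- With $Z\leftrightarrow M$, so are $A\to M\to Y$ and $A\to Z\to Y$.
- With $M\leftrightarrow Y$, so are $A\to M\to Y$ and $A\to Y$.

The usual assumptions for interventional effects (Cao, 2026, Assumption 1) allow $Z\leftrightarrow Y$. Hence no $\pi$-effect is preserved by all representations that satisfy those assumptions.

For an example, code the variables by $\pm1$ and let $A$ and $W$ be independent fair signs. Set $Z=WA$, $M=Z$, and $Y=WM$, each subject to a rare independent sign flip. Then $\mathrm{IIE}_W=\mathrm{TE}>0$. The assumptions still hold after $W$ is deleted, but $M$ is then independent of $A$, so $\mathrm{IIE}_\phi=0$.

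Without bidirected edges, an invariant alternative is available in the multiple-world model. Let $\lambda$ be a fixed law for $Z$, or the marginal law of $Z(1)$, and define

$$
\mathrm{IE}^\lambda_W=\mathbb E\sum_{z,m}\Big[q(z\mid1)\{p(m\mid1,z)-p(m\mid0,z)\}\,b(1,z,m)+\{q(z\mid1)-q(z\mid0)\}\,p(m\mid0,z)\,b_\lambda(m)\Big], \tag{4}
$$

where $b_\lambda(m)=\sum_{z'}\lambda(z')b(1,z',m)$.

**Proposition 2 (Interventional and invariant indirect effects).**

*(a) Every population has valid enlargements $(W,B_\varepsilon)$ of its covariates along which the IIE converges to the natural indirect effect as $\varepsilon\to0$.*

*(b) If $Z$ is binary and $g,p,b$ are functions of $\phi(W)$, then*

$$
\mathrm{IIE}_W-\mathrm{IIE}_\phi=\mathbb E\{\Gamma_1\operatorname{Var}(q_1\mid\phi)-\Gamma_0\operatorname{Cov}(q_1,q_0\mid\phi)\},
$$

*where $q_a=q(1\mid a,W)$ and $\Gamma_a=\sum_m\{b(1,1,m)-b(1,0,m)\}\{p(m\mid a,1)-p(m\mid a,0)\}$.*

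*(c) In the multiple-world model without bidirected edges, $\mathrm{IE}^\lambda$ is invariant and satisfies (2) for every $H$. It is the mean of an individual effect. That effect equals the natural indirect effect for anyone in whom one of the arrows $A\to Z$, $Z\to M$, $Z\to Y$ is inactive.*

By (a), the values that the IIE could take after adding valid covariates come arbitrarily close to the natural effect of every population compatible with the data. The nonidentification of the natural effect thus reappears as dependence on the adjustment set. By (b), the IIE moves even when the discarded information affects $Z$ alone. By Corollary 1, (4) does not.

Formula (4) is related to the no-interaction formula of Tchetgen Tchetgen and VanderWeele (2014) and to the random copies of $Z$ used by Díaz (2024). Invariance comes from drawing the copy from a law that does not depend on the covariates.

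## 5 Discussion

Replacing a record by a representation involves two requirements. The representation must be valid, and the estimand must be invariant. Theorem 1 settles the second requirement, which can be checked before any encoder is trained.

An analyst who accepts cross-world independence can obtain an invariant decomposition along exactly the closed sets of paths. An analyst who accepts only single-world assumptions cannot obtain a nontrivial one. Interventional effects still describe specific covariate-dependent policies, but the representation is then part of the scientific question. It should be held fixed when studies are compared or replicated.

The results have limits. The variables in the diagram are categorical, although the record is arbitrary. Positivity of response types excludes restrictions such as monotonicity, under which more can be identified. Invariant decompositions need not be unique, and (2) is weaker than the sharp null criteria of Miles (2023). Finally, invariance does not show that a particular learned representation is valid.

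## Appendix A. Proofs

**Proposition 1.** Condition on $W$ and suppose that $Q_C$ is known. Two operations are available.

First, if $v\in\mathrm{st}(C)$, then $Q_{C\setminus v}=\sum_{x_v}Q_C$. In particular, $Q_{C_{\le v}}$ and $Q_{C_{<v}}$ are known for the initial segments of $C$ in a topological order.

Second, let $C'$ be a component of $C$. The kernel of each initial segment factorizes between $C'$ and $C\setminus C'$. Telescoping gives $Q_{C'}=\prod_{v\in C'}Q_{C_{\le v}}/Q_{C_{<v}}$.

Start from the set $D$ in (1). Repeatedly pass to the component containing $S$, and delete a vertex of $\mathrm{st}(C)\setminus S$ if there is one. By (1), the process stops only at $C=S$. The product formula follows from the conditional independence in Definition 1. ∎

Theorem 2 needs two lemmas. Its proof uses coordinates indexed by connected sets, an idea of Drton and Richardson (2008). Evans (2018) and Evans and Richardson (2019) use related constructions to describe the observed-data model.

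Give $\mathcal R$ the uniform measure, under which all entries of $R$ are independent. Let $\Delta_S$ centre a function in each coordinate $r_v$, $v\in S$. Let $\mathcal H_S$ be the image under $\Delta_S$ of the functions of $r_S$. We use three standard facts about the analysis-of-variance decomposition:

- The functions of $r_U$ form the orthogonal sum $\bigoplus_{S\subseteq U}\mathcal H_S$.
- The $\mathcal H_S$ component of a function $h$ of $r_S$ is $\Delta_Sh$.
- $\mathcal H_S=\bigotimes_{v\in S}\mathcal H_{\{v\}}$.

Let $\mathcal E_S$ be the span of the indicators $\mathbf 1_{E_S(x)}$.

**Lemma 1.** *The components of each $D\in\mathcal D$ are intrinsic. If $S$ is intrinsic and $v\in\mathrm{st}(S)$, the components of $S\setminus v$ are intrinsic.*

*Proof.* The first claim is immediate from (1). For the second, let $S$ satisfy (1) with $D$, and let $S'$ be a component of $S\setminus v$. Suppose that $C$ is connected, $S'\subseteq C\subseteq D$, and $\mathrm{st}(C)\subseteq S'$.

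Then $C\cup S$ is connected and $\mathrm{st}(C\cup S)\subseteq\mathrm{st}(C)\cup\mathrm{st}(S)\subseteq S$. Hence $C\subseteq S$. If $v$ belonged to $C$, it would belong to $\mathrm{st}(C)\subseteq S'$, which is false. So $C$ is a connected subset of $S\setminus v$ containing $S'$, and $C=S'$. ∎

**Lemma 2.** *If $S\ne\emptyset$, $h\in\mathcal E_S$, and $\Delta_Sh=0$, then $h\in\sum_{v\in\mathrm{st}(S)}\mathcal E_{S\setminus v}$.*

*Proof.* Write $h=\sum_yc(y)\mathbf 1_{E_S(y)}$, where $y$ ranges over configurations of the disjoint union $\mathrm{st}(S)\cup\mathrm{pa}(S)$. Since $\Delta_Sh=0$, the function $h$ is a sum of functions that each omit some $r_v$, $v\in S$. Every mixed difference of $h$ over all coordinates in $S$ therefore vanishes.

Fix a configuration $x$ and values $x'_v\ne x_v$ for $v\in S$. Choose response functions $r_v,r'_v$ that agree except at the argument $x_{\mathrm{pa}(v)}$, where they equal $x_v$ and $x'_v$. The corresponding mixed difference of $\mathbf 1_{E_S(y)}$ is

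$$
\prod_{v\in S}\mathbf 1\{y_{\mathrm{pa}(v)}=x_{\mathrm{pa}(v)}\}\big(\mathbf 1\{y_v=x_v\}-\mathbf 1\{y_v=x'_v\}\big).
$$

This vanishes unless $y=x$ on $\mathrm{pa}(S)$. In that case the factors with $v\in S\cap\mathrm{pa}(S)$ equal one. It follows that every mixed difference of $c$ over the coordinates in $\mathrm{st}(S)$ vanishes.

Taking these differences against a fixed base point gives $c=\sum_{v\in\mathrm{st}(S)}c_v$, where $c_v$ does not depend on $y_v$. Finally, $\sum_{y_v}\mathbf 1_{E_S(y)}=\mathbf 1_{E_{S\setminus v}(y)}$ for $v\in\mathrm{st}(S)$. ∎

**Theorem 2.** Proposition 1 identifies every $f\in\mathcal L$. We prove the converse, starting with the multiple-world model.

*Step 1: a basis.* For each nonempty connected $C$, choose a set $\mathcal B_C$ of functions of $r_C$ that $\Delta_C$ maps bijectively onto a basis of $\mathcal H_C$. If $C$ is intrinsic, begin with indicators $\mathbf 1_{E_C(x)}$ whose images form a basis of $\Delta_C\mathcal E_C$, and then extend. Call these initial indicators *observable*.

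A *monomial on $S$* is a product of one element of $\mathcal B_C$ for each component $C$ of $S$. The monomial on $\emptyset$ is $1$. The operator $\Delta_S$ maps the monomials on $S$ to a basis of $\mathcal H_S$. By triangularity, the monomials on subsets of $U$ form a basis of the functions of $r_U$.

Call a monomial observable if all its factors are. It is then the indicator of a multiple-world basic event.

*Step 2: free coordinates.* Assign a real number $t_e$ to each $e\in\bigcup_C\mathcal B_C$. There is a unique signed measure $\rho_t$ under which every monomial $\prod e$ has integral $\prod t_e$. It has total mass one and is continuous in $t$. If $t^0$ lists the uniform means of the functions $e$, then $\rho_{t^0}$ is uniform. So $\rho_t$ is a positive law for $t$ in a small cube around $t^0$.

Let $U,U'$ be separated. The product of a monomial on a subset of $U$ and a monomial on a subset of $U'$ is again a monomial, so its expectation factorizes. By Step 1, $R_U$ and $R_{U'}$ are independent. Thus $\rho_t$ is valid throughout the cube.

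*Step 3: the data depend only on observable coordinates.* We claim that if all components of $S$ are intrinsic, then $\mathcal E_S$ lies in the span of the observable monomials on subsets of $S$.

Use induction on $|S|$; the empty set is trivial. If $S$ is disconnected, multiply the expansions for its components. If $S$ is connected and $h\in\mathcal E_S$, subtract a combination of observable elements of $\mathcal B_S$ to make $\Delta_Sh=0$. By Lemma 2, the remainder lies in $\sum_{v\in\mathrm{st}(S)}\mathcal E_{S\setminus v}$. By Lemma 1, the induction hypothesis applies to each $S\setminus v$. This proves the claim.

Lemma 1 allows us to take $S=D\in\mathcal D$. Hence the data under $\rho_t$ depend only on the coordinates $t_e$ with $e$ observable.

*Step 4: conclusion.* Expand $f$ in monomials. Then $\mathbb E_{\rho_t}f$ is the polynomial in $t$ with the same coefficients, and distinct monomials in $e$ give distinct monomials in $t$. If $\mathbb Ef$ is identified, Step 3 shows that this polynomial is unchanged when the other coordinates vary within the cube. So only observable monomials occur in $f$, and $f\in\mathcal L$.

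*Step 5: the single-world model.* Let $\mathcal U$ be the span, over all $x$, of the functions of $(R_v(x_{\mathrm{pa}(v)}))_{v\in\mathcal V}$. Perturb the uniform law by a small vector orthogonal to $\mathcal U$. This changes none of the laws of these random vectors, so it preserves validity and the data. An identified $f$ therefore lies in $\mathcal U$.

The laws $\rho_t$ are also valid in the single-world model. By Step 4, $f$ is a combination of observable monomials. Remove those that indicate single-world basic events, and call the remainder $f'$. The removed terms lie in $\mathcal U$, so $f'\in\mathcal U$.

Suppose $f'\ne0$, and let $S$ be maximal among the sets carrying its monomials. The $\mathcal H_S$ component $f'_S$ is nonzero. It is a combination of products

$$
\prod_{v\in S}\big(\mathbf 1\{R_v(u_v)=y_v\}-1/k_v\big)
$$

for which no $x$ satisfies $u_v=x_{\mathrm{pa}(v)}$ for all $v\in S$. For each $x$, such a product has a centred factor in an entry of $R$ that is absent from $(R_v(x_{\mathrm{pa}(v)}))_v$. It is therefore orthogonal to $\mathcal U$. Hence $\|f'_S\|^2=\langle f'_S,f'\rangle=0$, a contradiction. ∎

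**Theorem 1.** Part (c) implies (a), because $\mu$ depends only on the law of $R$.

*(a) implies (b).* Let $K_\varepsilon$ be the Markov kernel on $\mathcal R$ that, independently for each $v$, replaces the $v$th coordinate by a uniform draw with probability $\varepsilon$. It is invertible for $\varepsilon<1$, and $K_\varepsilon^{-1}\to I$ as $\varepsilon\to0$.

Let $\rho_W$ and $\rho$ be the conditional and marginal laws of $R$. Since $\rho_W\ge\delta$, the vector $\rho_WK_\varepsilon^{-1}$ is almost surely a probability vector for all sufficiently small $\varepsilon$. Draw $B_\varepsilon$ from it, and then draw $R$ from $K_\varepsilon(B_\varepsilon,\cdot)$. This reproduces the law of $(W,R)$.

Given $B_\varepsilon$, or given $(W,B_\varepsilon)$, the $R_v$ are independent with probabilities bounded away from zero. Both covariates are therefore valid, and invariance gives

$$
\Psi_W=\Psi_{(W,B_\varepsilon)}=\Psi_{B_\varepsilon}. \tag{5}
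$$

The law of $B_\varepsilon$ is $\rho K_\varepsilon^{-1}$, so the right side depends only on $\rho$ and $\varepsilon$. For two populations with the same $\rho$, choose a common $\varepsilon$. It follows that $\Psi_W=\Lambda(\rho)$ for some function $\Lambda$.

The same construction shows that every positive law on $\mathcal R$ is the marginal law of a population with a finite covariate.

*(b) implies (c).* Write $\Psi_W=\Lambda(\rho)$. Let $\rho,\rho'$ be valid laws with the same data, let $\sigma$ be a positive law, and let $0<s<\min_r\sigma(r)$.

Form a population with one covariate stratum of mass $s$ and law $\rho$. Let its remaining strata form a population with the positive marginal law $(\sigma-s\rho)/(1-s)$. Replacing $\rho$ by $\rho'$ in the first stratum leaves the data unchanged. Thus

$$
\Lambda\{\sigma+s(\rho'-\rho)\}=\Lambda(\sigma). \tag{6}
$$

By Theorem 2, the span of all such differences $\rho'-\rho$ has orthogonal complement $\mathcal L$, so it equals $\mathcal L^\perp$. If positive laws $\sigma,\sigma'$ have the same $\mu$, we can therefore write

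$$
\sigma'-\sigma=\sum_{j=1}^Jc_j(\rho'_j-\rho_j).
$$

Exchanging $\rho_j$ and $\rho'_j$ where necessary, take $c_j>0$. Make the $J$ steps $(c_j/N)(\rho'_j-\rho_j)$ in turn, and repeat $N$ times. All intermediate laws are within $O(1/N)$ of the segment from $\sigma$ to $\sigma'$. For large $N$ their entries exceed every step size $c_j/N$, so (6) applies at each step. Hence $\Lambda(\sigma')=\Lambda(\sigma)$. ∎

**Corollary 1.** Work in the multiple-world model, and generate the data by drawing the entries of $R$ independently given $W$. The numbers in (b) and the vector $\mu$ determine each other.

If all mechanisms but one are functions of $\phi(W)$, the $R_v$ remain independent given $\phi(W)$. Thus $\phi(W)$ is valid, and (b) implies (a).

Conversely, assume (a). In (5), the coordinates of $B_\varepsilon$ are now independent given $W$. Adjoin them to $W$ one at a time. Each addition changes only one mechanism, and the final deletion of $W$ changes none. So (5) holds for every population. This gives Theorem 1(b), and hence Theorem 1(c). ∎

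**Corollary 2.** The lower bound is the triangle inequality.

For the upper bound, write $F(\rho)$ for $F$ evaluated at the data of a valid law $\rho$. Since $F$ is bounded, the functions $r\mapsto F\{K_\varepsilon(r,\cdot)\}$ converge to some $f$ along a sequence $\varepsilon\to0$. Comparing $B_\varepsilon$ with the constant representation and taking this limit gives $|F(\rho)-\mathbb E_\rho f|\le d(\Psi)$ for every valid $\rho$.

Let $\|f\|_*$ be the supremum of $|\mathbb E_\rho f-\mathbb E_{\rho'}f|$ over valid pairs with the same data. Then $\|f\|_*\le2d(\Psi)$. By Theorem 2, $\|\cdot\|_*$ is a norm on the finite-dimensional quotient $\mathbb R^{\mathcal R}/\mathcal L$. Hence $\|f-h\|_\infty\le c'd(\Psi)$ for some $h\in\mathcal L$, with $c'$ independent of $F$. Apply these bounds to $\rho_W$ and average over $W$. ∎

**Theorem 3.** *Construction for closed $\pi$.* Regard each alphabet as a cyclic group. Let $x$ range over configurations of $\mathcal Y\cup\{A\}$, with characters

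$$
\chi_\alpha(x)=\prod_u\zeta_u^{\alpha(u)x_u},
$$

where $\zeta_u$ is a primitive $k_u$th root of unity. For each district $C$, expand $\mathbf 1_{E_C(x)}=\sum_\alpha e_C(\alpha;R)\chi_\alpha(x)$. Then

$$
Y(1)-Y(0)=\sum_x(2x_A-1)\,x_Y\prod_C\mathbf 1_{E_C(x)}=\sum_{\boldsymbol\alpha}c(\boldsymbol\alpha)\prod_Ce_C(\alpha_C;R), \tag{7}
$$

where $\boldsymbol\alpha=(\alpha_C)_C$ and $c(\boldsymbol\alpha)=\sum_x(2x_A-1)x_Y\chi_{\sum_C\alpha_C}(x)$. The coefficient vanishes unless

$$
\sum_C\alpha_C(A)\ne0,\qquad\sum_C\alpha_C(u)=0\quad\text{for all }u\in\mathcal Y\setminus\{Y\}. \tag{8}
$$

Order the districts and fix $\boldsymbol\alpha$ satisfying (8). The *target* of a vertex $u\ne Y$ is the first district $C\not\ni u$ with $\alpha_C(u)\ne0$. If there is none, the target is the district containing $u$. By (8), the first case applies to $A$.

Call a path *guided* if each of its arrows leads from a vertex into that vertex's target. Any two guided paths are confusable, so a closed $\pi$ contains all of them or none.

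Let $f_\pi(R)$ be the sum of the terms of (7) that have a guided path in $\pi$. This selection is the same for $\boldsymbol\alpha$ and $-\boldsymbol\alpha$, so $f_\pi$ is real. The districts are separated and intrinsic, so $f_\pi\in\mathcal L$ in the multiple-world model. Thus $\mathbb Ef_\pi(R)$ is an invariant estimand.

Suppose that the population follows $H$, and condition on $W$. The mean of $\prod_Ce_C(\alpha_C;R)$ is the product over $C$ of the Fourier coefficients at $\alpha_C$ of $\prod_{v\in C}p_v$. Here $p_v$ is the law of $X_v$ given its parents in $H$. Since $\sum_{x_v}p_v=1$, every nonzero frequency $\beta_v$ of $p_v$ has $\beta_v(v)\ne0$. It is also supported on $v$ and the parents of $v$ in $H$.

If the mean is nonzero, we can therefore choose frequencies $\beta_v$ of the $p_v$ with $\alpha_C=\sum_{v\in C}\beta_v$ for every $C$. Call $v$ *active* if $\beta_v\ne0$. Let $u$ be $A$ or an active vertex other than $Y$. We claim that its target $C$ contains some $v\ne u$ with $\beta_v(u)\ne0$.

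- If $u\notin C$, this follows from $\alpha_C(u)\ne0$.
- If $u\in C$, all other districts have frequency zero at $u$. By (8), $\alpha_C(u)=0$. Since $\beta_u(u)\ne0$, another $\beta_v(u)$ with $v\in C$ is nonzero.

The vertex $v$ is active, and $u\to v$ is an arrow of $H$. Starting at $A$ and using acyclicity, we obtain a guided path contained in $H$. So every term with nonzero conditional mean is omitted if no path of $H$ is in $\pi$, and is retained if all paths of $H$ are in $\pi$. This proves (2) for every $H$.

The argument also applies to the degenerate kernels $p_v=\mathbf 1\{R_v(x_{\mathrm{pa}(v)})=x_v\}$, with $H$ containing all arrows. Hence every nonzero term of (7) has a guided path. It is assigned to exactly one member of any partition into closed sets, which proves additivity.

*Two populations.* Take paths $\gamma_0\notin\pi$ and $\gamma_1\in\pi$. For (b), choose them to be confusable and let the *blocks* be the districts. For (c), choose them arbitrarily and let $\mathcal Y$ be the only block.

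For $i=0,1$ and $u\in(\mathcal Y\cup\{A\})\setminus\{Y\}$, define a child $n_i(u)$ as follows. It is the successor of $u$ on $\gamma_i$ if $u\in\gamma_i$. Otherwise it is the successor on $\gamma_{1-i}$ if $u\in\gamma_{1-i}$. In the remaining case it is a fixed child of $u$ in $\mathcal Y$.

The arrows $u\to n_i(u)$ form a tree $H_i$ directed towards $Y$. This graph is simple, and its only path is $\gamma_i$. Moreover, $n_0(u)$ and $n_1(u)$ always lie in the same block.

On each alphabet, let $s$ equal $1$ at the largest value and $-1$ elsewhere. Let $\omega_v$ be a positive law under which $s$ has mean zero. Let $W=(\xi_v)_{v\in\mathcal Y}$ be uniform among the sign vectors whose product over each block is one. Fix $0<\eta<1$. In population $i$, draw all entries of $R$ independently given $W$, with

$$
\mathbb P\{R_v(x_{\mathrm{pa}(v)})=y_v\mid W\}=\omega_v(y_v)\Big\{1+\eta\,\xi_v\,s(y_v)\prod_{u:\,n_i(u)=v}s(x_u)\Big\}
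$$

for $v\in\mathcal Y$, and with law $\omega_v$ otherwise. Then $W$ is valid and the population follows $H_i$.

Multiplying conditional means along the tree, and using $\prod_v\xi_v=1$, gives

$$
\mathbb P\{Y(a)=y\}=\omega_Y(y)\{1+\eta^{|\mathcal Y|}s(a)s(y)\}.
$$

So both populations have the same $\mathrm{TE}>0$, which equals $\eta^{|\mathcal Y|}$ for binary $Y$. Every $\pi$-effect equals $0$ in population 0 and $\mathrm{TE}$ in population 1.

Averaging over $W$ gives, for all $x,y$,

$$
\mathbb P\{R_v(x_{\mathrm{pa}(v)})=y_v\text{ for all }v\}
=\prod_v\omega_v(y_v)\prod_{\text{blocks }C}\Big\{1+\eta^{|C|}\prod_{v\in C}s(y_v)\prod_{u:\,n_i(u)\in C}s(x_u)\Big\}. \tag{9}
$$

The right side does not depend on $i$.

*Part (c).* By (9), the two populations have the same single-world vector $\mu$. By Theorem 1, an invariant estimand has the same value in both, so it is not a $\pi$-effect. In the two trivial cases, $0$ and $\mathrm{TE}$ are invariant $\pi$-effects.

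*Part (b), and necessity in (a).* We check that the constant representation is valid. Let $U,U'$ be separated. A district contained in $U\cup U'$ lies wholly in $U$ or wholly in $U'$, because it is connected. On a proper subset of a district, the signs $\xi_v$ are independent. Signs in different districts are also independent. Hence $R_U$ and $R_{U'}$ are marginally independent.

By (9), the constant representation gives the same data in both populations, and so the same value $\Psi_\phi$. This value is at distance at least $\mathrm{TE}/2$ from $0$ or from $\mathrm{TE}$. ∎

**Proposition 2.** (a) Use $B_\varepsilon$ from the proof of Theorem 1. The integrand in (3) is a polynomial in the mechanisms. Given $(W,B_\varepsilon)$ with $B_\varepsilon=r$, these converge to the deterministic mechanisms of $r$. At that limit the integrand is

$$
Y\{1,Z(1),M(1,Z(1))\}-Y\{1,Z(1),M(0,Z(0))\},
$$

the individual natural indirect effect. The law of $B_\varepsilon$ converges to that of $R$, which proves the claim.

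(b) Given $\phi(W)$, the functions $g,p,b$ are unchanged and $q_a$ becomes $\mathbb E(q_a\mid\phi)$. As a function of $(q_0,q_1)$, the integrand in (3) is $\Gamma_1q_1^2-\Gamma_0q_1q_0$ plus an affine function. Taking conditional expectations gives the formula.

(c) Formula (4) is the mean of

$$
\begin{aligned}
&Y\{1,Z(1),M(1,Z(1))\}-Y\{1,Z(1),M(0,Z(1))\}\\
&\quad+\sum_{z'}\lambda(z')\big[Y\{1,z',M(0,Z(1))\}-Y\{1,z',M(0,Z(0))\}\big].
\end{aligned}
$$

It is thus a function of the law of $R$, and is invariant. Replacing $z'$ by $Z(1)$ inside the bracket gives the natural indirect effect. The replacement changes nothing if $Z\to Y$ is inactive. Both versions of the bracket vanish if $A\to Z$ or $Z\to M$ is inactive.

If $H$ has no path through $M$, it lacks $M\to Y$, or it lacks $A\to M$ together with one of $A\to Z$ and $Z\to M$. In each case both sums in (4) vanish. If every path of $H$ passes through $M$, it lacks $A\to Y$ together with one of $A\to Z$ and $Z\to Y$. In each case (4) reduces to $\mathrm{TE}$. ∎

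**Remark 1.** The proofs construct three kinds of valid law: product laws, laws driven by signs with product one on connected sets, and the laws $\rho_t$. Product laws need no shared hidden variables. For the second kind, put independent fair signs on the edges of a spanning tree of the connected set. Let $\xi_v$ be the product of the signs at $v$.

For $\rho_t$, choose a basis of each $\mathcal H_C$, with $C$ connected, consisting of products $f_j=\prod_{v\in C_j}f_{jv}(r_v)$ of centred functions. Generate independent sign vectors $(\xi_{jv})_{v\in C_j}$ as above. Given the signs, let the $R_v$ be independent with densities $1+\sum_{j:v\in C_j}\epsilon_{jv}\xi_{jv}f_{jv}$, where the $\epsilon_{jv}$ are small.

Put $\tau_j=\prod_v\epsilon_{jv}$. The joint density is the sum of $\prod_j\tau_jf_j$ over all families with disjoint sets $C_j$. This law is valid, so it equals $\rho_{t(\tau)}$ for a polynomial map $t(\tau)$. The derivative of the density at $\tau=0$ is injective, and $\tau$ and $t$ have the same dimension. By the inverse function theorem, every $t$ near $t^0$ is attained. ∎
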